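\documentclass{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\qed{\hfill\rule{.08in}{.08in}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{On the Critical Exponents of Distributed Feedback\\ for Competing Viruses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Healing rates proportional to the local infection level cannot eradicate competing SIS viruses. We ask what this controller does instead. We study the laws $\delta=kx^p$ for $m\ge2$ viruses on strongly connected directed graphs, with arbitrary positive gains and no other healing. The coexisting equilibrium is unique on every network if and only if $p\ge1$. For two viruses, it then attracts every state in which both are present. For $m\ge3$, it is locally exponentially stable on every network if and only if $p\ge\sqrt2$. It attracts every state in which all viruses are present if $p>2^{m+1}-3$. However, no exponent guarantees this for all $m$: if $p\ge\sqrt2$ and $m\ge20(1+p)^3$, some network has an open set of nonconvergent solutions, although its coexisting equilibrium is unique and locally exponentially stable.
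\end{abstract}

\section{Introduction}

Networked susceptible-infected-susceptible (SIS) models describe infections that confer no immunity. A single virus either dies out or settles at a unique epidemic state \cite{yorke}. Models of competing viruses, in which an individual carries at most one virus at a time, are also used for rival opinions and products \cite{prakash,liu16,pare}.

Liu, Par\'e, Nedi\'c, Tang, Beck, and Ba\c sar \cite{liu16,liu19} considered the distributed controller $\delta_i=k_ix_i$, which makes each healing rate proportional to the local prevalence of the corresponding virus. They showed that a single virus then converges to an epidemic state, and that with two viruses the healthy state is unstable. This leaves a natural question. When viruses compete, does the controller at least lead to one predictable outcome?

Later work gives reasons for doubt. Without control, the bi-virus model can be bistable \cite{ye22}, and the tri-virus model is not monotone \cite{tri}. In \cite{ye20}, the single-virus impossibility result is extended to a large class of controllers. In \cite{doshi}, monotone systems theory yields convergence criteria for two viruses with nonlinear rates. Closest to this paper is \cite{gracy}, where nondecreasing local feedback is added to constant healing rates. That system is shown to be strongly monotone, and feedback is shown to create stable coexistence in a single group. For two groups, global attraction of a coexisting equilibrium is observed in simulations. To our knowledge, no earlier result identifies feedback laws that guarantee uniqueness or stability of coexistence on all networks.

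In this paper, we embed the controller of \cite{liu16} in the family $\delta_i=k_ix_i^p$, $p>0$, and allow any number $m\ge2$ of viruses. As in \cite{liu16}, the feedback is the entire healing rate, and each virus has its own strongly connected directed graph. The table lists the exponents for which a property of the coexisting equilibrium holds for all such graphs, all infection rates, and all positive gains.
\begin{center}
\begin{tabular}{l|c|c}
 & $m=2$ & $m\ge3$\\ \hline
uniqueness & exactly $p\ge1$ & exactly $p\ge1$\\
local stability & at least $p\ge1$ & exactly $p\ge\sqrt2$\\
global stability (all viruses present) & exactly $p\ge1$ & at least $p>2^{m+1}-3$
\end{tabular}
\end{center}
Thus the proportional controller is exactly critical for two viruses, and it can make three viruses oscillate. The idea that self-limitation promotes coexistence is classical in ecology \cite{chesson}. Our first contribution, in Section~\ref{equilibria}, is the pair of sharp constants $1$ and $\sqrt2$. The second, in Section~\ref{global}, is a global criterion that does not depend on the size of the network. The third, in Section~\ref{impossible}, is an impossibility result: the exponent needed for global stability grows at least like $m^{1/3}$. Our counterexamples use directed graphs and widely separated rates.

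\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. The vectors of zeros and ones are $\0$ and $\1$, and a prime denotes transposition. Vector inequalities are entrywise, and $x\gg\0$ means that every entry is positive. A matrix is \emph{stochastic} if it is nonnegative with unit row sums. Subscripts $i,j$ usually label groups, and superscripts $a,b$ label viruses. The derivative of a maximum of finitely many functions is its right derivative.

\subsection{Preliminaries}

We use the following standard facts.

\begin{lemma}\label{standard}
Let $h$ be a $C^1$ vector field near a compact convex polytope $\K$ with nonempty interior. Suppose that $h$ points strictly inward on every face, and let $\Phi_t$ be its flow.
\begin{enumerate}
\item[(i)] There is an equilibrium in $\K$. If there is only one, its Jacobian $J$ satisfies $\det(-J)\ge0$.
\item[(ii)] The set $\Omega=\bigcap_{t\ge0}\Phi_t(\K)$ is compact, is a union of complete orbits, and contains all equilibria in $\K$. If $\Omega$ is a point, that point is asymptotically stable and attracts $\K$.
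\item[(iii)] If the Jacobian at an equilibrium has an eigenvalue with positive real part, the states attracted to that equilibrium form a set of measure zero.
\end{enumerate}
\end{lemma}
Item (i) holds because $-h$ has Brouwer degree one on $\K$, and (iii) follows from the center-stable manifold theorem \cite[Theorem III.7]{shub}. By (ii), a smooth function has zero time derivative wherever it attains its maximum or minimum over $\Omega$. We use this in the manner of the fluctuation method of \cite{hhg}.

\section{The Controlled Multi-Virus Model}\label{model}

Let $x^a_i$ be the fraction of group $i\in[n]$ infected by virus $a\in[m]$, and let $s_i=1-\sum_a x^a_i$ be the susceptible fraction. With healing rates $\delta^a_i=k^a_i(x^a_i)^p$, the model of \cite{liu16,pare} becomes
\begin{equation}\label{sys}
\dot x^a_i=-k^a_i(x^a_i)^q+s_i\sum_{j=1}^n\beta^a_{ij}x^a_j,\qquad q=1+p.
\end{equation}
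The closed loop of \cite{liu16} is the case $m=2$, $p=1$.

\begin{assumption}\label{para}
All gains $k^a_i$ are positive, and each matrix $B^a=[\beta^a_{ij}]$ is nonnegative and irreducible.
\end{assumption}
A \emph{network} is a choice of $n\ge2$, gains, and matrices satisfying Assumption~\ref{para}. The set $\D$ of states with all $x^a_i,s_i\ge0$ is positively invariant. Let $\D_+$ consist of the states in $\D$ with $x^a\ne\0$ for every $a$. An equilibrium in $\D_+$ is \emph{coexisting}. It is \emph{globally stable} if it is asymptotically stable and attracts all of $\D_+$.

\begin{lemma}\label{persist}
For every network and every $p>0$, there is a polytope $\K$ in the interior of $\D$ which satisfies the hypotheses of Lemma~\ref{standard} and which every solution starting in $\D_+$ enters.
\end{lemma}

{\em Proof:}
If $s_i\le1/2$, some $x^a_i$ is at least $1/(2m)$, so $\dot s_i\ge c_1-c_2s_i$ with constants $c_1,c_2>0$. Hence there is $s_0\in(0,1/2)$ such that $\dot s_i\ge c_1/2$ whenever $s_i\le s_0$. In particular $s(t)\gg\0$ for $t>0$, and irreducibility gives $x^a(t)\gg\0$ for $t>0$.

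Let $B^a\nu^a=\rho^a\nu^a$ with $\rho^a>0$ and $\nu^a\gg\0$. Choose $\eps>0$ with $k^a_i(\eps\nu^a_i)^p\le s_0\rho^a/2$ and $\eps\sum_a\nu^a_i<1/2$ for all indices. If $s\ge s_0\1$ and $\min_ix^a_i/\nu^a_i\le\eps$, then $\dot x^a_i\ge s_0\rho^ax^a_i/2$ at each minimizing index. Therefore $\K=\{x: s\ge s_0\1,\ x^a\ge\eps\nu^a \text{ for all } a\}$ has the stated properties.
\qed

So no virus that is present dies out, and a coexisting equilibrium $\bar x$ exists. Set $\xi^a_i=x^a_i/\bar x^a_i$ and $\zeta_i=s_i/\bar s_i$. Then \eqref{sys} reads
\begin{equation}\label{norm}
\dot\xi^a_i=r^a_i\big(\zeta_i(P^a\xi^a)_i-(\xi^a_i)^q\big),\qquad
\bar s_i\zeta_i+\sum_a\bar x^a_i\xi^a_i=1,
\end{equation}
where $r^a_i=k^a_i(\bar x^a_i)^p$, and the matrix with entries $P^a_{ij}=\beta^a_{ij}\bar x^a_j/(B^a\bar x^a)_i$ is stochastic. The linearization $\dot u=Ju$ at the equilibrium is
\begin{equation}\label{lin}
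\dot u^a_i=r^a_i\big(\sigma_i+(P^au^a)_i-qu^a_i\big),\qquad
\bar s_i\sigma_i+\sum_a\bar x^a_iu^a_i=0.
\end{equation}

\begin{remark}\label{realize}
Any interior point $\bar x$, positive rates $r^a_i$, and irreducible stochastic matrices $P^a$ come from a network: take $k^a_i=r^a_i/(\bar x^a_i)^p$ and $\beta^a_{ij}=r^a_i\bar x^a_iP^a_{ij}/(\bar s_i\bar x^a_j)$. The matrix $J$ is continuous in these data, even where $P^a$ is reducible or $\bar x^a=\0$. An extra virus with $\bar x^a=\0$, $r^a_i=1$, and $P^a=I$ only adds eigenvalues equal to $-p$. Hence an example with $\det(-J)<0$, or with an eigenvalue of positive real part, may use reducible matrices. A small perturbation turns it into a network with the same property and with the same or any larger number of viruses.
\end{remark}

\section{Coexisting Equilibria and Their Stability}\label{equilibria}

We start with uniqueness.

\begin{theorem}\label{unique}
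Fix $m\ge2$ and $p>0$. Every network has exactly one coexisting equilibrium if and only if $p\ge1$.
\end{theorem}
Comparing two equilibria through their largest ratio is a familiar step for one virus \cite{fall,liu16}. Here the ratio is taken over all viruses and in both directions.

{\em Proof:}
Let $p\ge1$, and suppose that $x\ne\bar x$ are coexisting equilibria. Put $U=\max_{a,i}|\log\xi^a_i|>0$. After exchanging $x$ and $\bar x$ if necessary, $\xi^a_i=e^U$ for some $a,i$. By \eqref{norm}, $e^{qU}\le\zeta_ie^U$, so $\zeta_i\ge e^{pU}>1$. For every virus $b$,
$$(\xi^b_i)^q=\zeta_i(P^b\xi^b)_i\ge e^{(p-1)U}\ge1.$$
This contradicts the constraint in \eqref{norm}, whose coefficients sum to one.

Now let $p<1$. Take $n=m=2$, all $r^a_i=1$, and $P^a_{ia}=1$ for all $a,i$. In group $i$, let $\bar s_i=\bar x^i_i=\eps$, and give the other virus the remaining fraction $1-2\eps=\kappa\eps$. With $v_i=u^i_i$ and $w_i=u^{3-i}_i$, system \eqref{lin} is
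$$\dot v_i=-qv_i-\kappa w_i,\qquad \dot w_i=v_{3-i}-v_i-(q+\kappa)w_i.$$
Splitting into symmetric and antisymmetric parts gives
$$\det(-J)=q(q+\kappa)\big(q^2-(1-p)\kappa\big),$$
which is negative for small $\eps$. By Remark~\ref{realize} and Lemma~\ref{standard}(i), for each $m\ge2$ some network has more than one coexisting equilibrium.
\qed

For two viruses, the same threshold governs the whole dynamics.

\begin{theorem}\label{two}
Let $m=2$ and $p>0$. Every network has a globally stable coexisting equilibrium if and only if $p\ge1$.
\end{theorem}

{\em Proof:}
Necessity follows from Theorem~\ref{unique}. Let $p\ge1$, and define
$$\alpha_i=\max_\Omega\xi^1_i,\qquad \omega_i=\min_\Omega\xi^2_i,\qquad e^U=\max_i\alpha_i,\qquad e^{-V}=\min_i\omega_i.$$
Since $\bar x\in\Omega$, we have $U,V\ge0$. Define $z_i$ by
\begin{equation}\label{corner}
\bar s_iz_i+\bar x^1_i\alpha_i+\bar x^2_i\omega_i=1.
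\end{equation}
At a point of $\Omega$ with $\xi^1_i=\alpha_i$, we have $\dot\xi^1_i=0$ and $\zeta_i\le z_i$. At a point with $\xi^2_i=\omega_i$, we have $\dot\xi^2_i=0$ and $\zeta_i\ge z_i$. Hence
$$\alpha_i^q\le z_ie^U,\qquad \omega_i^q\ge z_ie^{-V}.$$
If $U\ge V$ and $U>0$, a group with $\alpha_i=e^U$ has $z_i\ge e^{pU}$ and thus $\omega_i\ge1$. If $V>U$, a group with $\omega_i=e^{-V}$ has $z_i\le e^{-pV}$ and thus $\alpha_i\le1$. Both cases contradict \eqref{corner}, so $U=V=0$. Exchanging the two viruses gives $\Omega=\{\bar x\}$.
\qed

With three viruses, a second critical exponent appears.

\begin{theorem}\label{local}
Fix $m\ge3$ and $p>0$. Every coexisting equilibrium of every network is locally exponentially stable if and only if $p\ge\sqrt2$. If $1\le p<\sqrt2$, there is a network with $24$ groups on which the solution from almost every state in $\D$ fails to converge. For $p=1$, three groups suffice.
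\end{theorem}
The constant comes from the following inequality.

\begin{lemma}\label{quadrant}
Let $\mathrm{Re}\,\lambda\ge0$, let $s,x^a,r^a>0$, and set $g^a=1/(q+\lambda/r^a)$. Then $|g^a|\le1/q$ and
$$\sum_ax^a|g^a|<\sqrt2\,\Big|s+\sum_ax^ag^a\Big|.$$
\end{lemma}

{\em Proof:}
The first bound is immediate. The numbers $s$ and $x^ag^a$ have positive real parts, and their imaginary parts are all nonnegative or all nonpositive. They therefore lie in one closed quadrant. Projecting onto its bisector gives $\sqrt2\,|s+\sum_ax^ag^a|\ge s+\sum_ax^a|g^a|$.
\qed

{\em Proof of Theorem \ref{local}:}
Suppose that $Ju=\lambda u$ with $\mathrm{Re}\,\lambda\ge0$ and $\max_{a,i}|u^a_i|=1$. With $g^a_i=1/(q+\lambda/r^a_i)$, system \eqref{lin} gives
$$u^a_i=g^a_i\big(\sigma_i+(P^au^a)_i\big),\qquad
\sigma_i=-\frac{\sum_a\bar x^a_ig^a_i(P^au^a)_i}{\bar s_i+\sum_a\bar x^a_ig^a_i}.$$
Since $|(P^au^a)_i|\le1$, Lemma~\ref{quadrant} yields $|\sigma_i|<\sqrt2$. Hence $1<(\sqrt2+1)/q$, that is, $p<\sqrt2$. This proves sufficiency.

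For the converse, Remark~\ref{realize} allows us to take $m=3$. Let $n$ be a multiple of $3$, and label groups modulo $n$ and viruses modulo $3$. Set $P^a_{ij}=1$ for the unique $j\in\{i-1,i,i+1\}$ with $j\equiv a \pmod 3$. Let $\omega$ be an $n$th root of unity with argument $\vartheta$. In group $i$, take $\bar s_i=\eps^2$, $\sigma_i=(p+\eps\lambda)\omega^i$, and
$$\begin{array}{c|ccc}
a & i & i+1 & i-1\\ \hline
\bar x^a_i & \eps^2 & \eps & 1-\eps-2\eps^2\\
r^a_i & 1/\eps & 1/\eps & \eps/q\\[2pt]
u^a_i/\omega^i & 1 & \dfrac{p+\omega+\eps\lambda}{q+\eps\lambda} &
\dfrac{\eps(p+\omega^{-1}+\eps\lambda)}{q(\eps+\lambda)}
\end{array}$$
These values satisfy the first equation of \eqref{lin} with $\dot u=\lambda u$. The constraint, multiplied by $q/\eps$, becomes
$$q\eps(q+\eps\lambda)+\frac{q(p+\omega+\eps\lambda)}{q+\eps\lambda}
+(1-\eps-2\eps^2)\frac{p+\omega^{-1}+\eps\lambda}{\eps+\lambda}=0.$$
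As $\eps\to0$, the left side converges locally uniformly on $\mathrm{Re}\,\lambda>0$ to $p+\omega+(p+\omega^{-1})/\lambda$. For nonreal $\omega$, this function vanishes at $\lambda_0=-(p+\omega^{-1})/(p+\omega)$, and
$$\mathrm{Re}\,\lambda_0>0\iff|p+\cos\vartheta|<|\sin\vartheta|.$$
The condition holds for all $0<p<\sqrt2$ if $n=24$ and $\vartheta=3\pi/4$. It holds for $p=1$ if $n=3$ and $\vartheta=2\pi/3$. By Rouch\'e's theorem, $J$ has an eigenvalue near $\lambda_0$ for small $\eps$, so $\bar x$ is unstable.

If also $p\ge1$, Lemma~\ref{persist} and Theorem~\ref{unique} show that a convergent solution in $\D_+$ must tend to $\bar x$. By Lemma~\ref{standard}(iii), such solutions start in a null set. The set $\D\setminus\D_+$ is null as well.
\qed

\section{Global Convergence}\label{global}

A sufficiently steep law restores global stability, however many groups there are.

\begin{theorem}\label{steep}
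Let $m\ge2$ and $p>2^{m+1}-3$. Then every network has a globally stable coexisting equilibrium.
\end{theorem}
Let $L\ge1$ and $\ell\le1$ be the largest and smallest values taken on $\Omega$ by any $\xi^a_i$. The proof rests on a bound for the fluctuations within one group.

\begin{lemma}\label{range}
Fix a group $i$, and put $y^0=\zeta_i$ and $y^a=(\xi^a_i)^q$ for $a\in[m]$. Let $y_+$ and $y_-$ be the largest and smallest values taken on $\Omega$ by any of $y^0,\dots,y^m$. Then $y_+/y_-\le(L/\ell)^{2^m-1}$.
\end{lemma}

{\em Proof:}
Drop the index $i$ and write $x^0=s$. Then $x^a=\mu^a(y^a)$ for the strictly increasing functions $\mu^0(c)=\bar sc$ and $\mu^a(c)=\bar x^ac^{1/q}$, $a\in[m]$. For $S\subset\{0,\dots,m\}$ and $c>0$, define
$$H_S(c)=\max_\Omega\sum_{a\in S}\big(x^a-\mu^a(c)\big),\qquad
H(c)=\max_SH_S(c)=\max_\Omega\sum_{a=0}^m\max\{x^a-\mu^a(c),0\}.$$
The sets $C_S=\{c\in(y_-,y_+):H_S(c)=H(c)\}$ cover $(y_-,y_+)$. If $S$ is empty, so is $C_S$, because $H(c)>0$ for $c<y_+$. If $S$ is the full set, $C_S$ is again empty, because the sum defining $H_S(c)$ is constant on $\Omega$ and has a negative term somewhere when $c>y_-$.

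For any other $S$ with $C_S$ nonempty, choose a point of $\Omega$ that maximizes $\sum_{a\in S}x^a$. This point does not depend on $c$. For every $c\in C_S$, the equality $H_S(c)=H(c)$ forces $y^a\ge c$ for $a\in S$ and $y^a\le c$ for $a\notin S$ at this point. Moreover, $\sum_{a\in S}\dot x^a=\sum_{a\notin S}\dot x^a=0$ there.

If $0\notin S$, some virus $a\in S$ has $\dot x^a\ge0$, and \eqref{norm} gives
$$\sup C_S\le y^a\le Ly^0\le L\inf C_S.$$
If $0\in S$, some virus $a\notin S$ has $\dot x^a\le0$, and
$$\sup C_S\le y^0\le y^a/\ell\le(\inf C_S)/\ell.$$
There are $2^m-1$ nonempty proper subsets of each kind. Adding the logarithmic lengths proves the lemma.
\qed

{\em Proof of Theorem \ref{steep}:}
In each group $y_-\le1\le y_+$, since $\bar x\in\Omega$. Applying Lemma~\ref{range} to groups where $L$ and $\ell$ are attained shows that $L^q$ and $\ell^{-q}$ are both at most $(L/\ell)^{2^m-1}$. Thus $(L/\ell)^q\le(L/\ell)^{2^{m+1}-2}$. Since $q>2^{m+1}-2$, we get $L=\ell=1$ and $\Omega=\{\bar x\}$.
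\qed

\section{An Impossibility Result}\label{impossible}

The thresholds in Theorems~\ref{unique} and~\ref{local} do not grow with $m$. For global stability, no such threshold exists.

\begin{theorem}\label{wave}
Let $p\ge1$ and $m\ge20(1+p)^3$. There is a network on which no solution starting in a certain nonempty open subset of $\D_+$ converges.
\end{theorem}
If $p\ge\sqrt2$, the coexisting equilibrium of this network is nevertheless unique and locally exponentially stable.

The network is a ring of stages around which a pulse travels. In each stage, the infection pressures of viruses $1,\dots,m-1$ are switched off in turn. This hands the population to viruses with ever larger gains, and the susceptible fraction briefly rises by a factor exponential in $m$. Virus $m$ surges during that window, and its surge switches off infection pressures in later stages.

Set
$$N=m-1,\qquad K=20q^2,\qquad W=10q+3,\qquad c=5pq,\qquad \eta=\frac1{16N}.$$
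Since $q\ge2$ and $m\ge20q^3$,
\begin{equation}\label{constants}
K\ge3W,\qquad K-c-q>5,\qquad p(K+5q)\le N.
\end{equation}
Let $R$ be a large parameter. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $R\to\infty$ with $p,m$ fixed, uniformly over times, stages, and the solutions considered. We write $\approx$ for equality up to a factor $1+o(1)$. Put
$$\theta=R^{-4},\qquad \gamma=R^{-pK-c},\qquad \mu=\frac{R^{N+1}}N,\qquad
\tau=\frac{\log R}\mu,\qquad T_*=R^{c+4p},$$
$$M=\Big\lceil\frac{6T_*}{K\tau}\Big\rceil,\qquad D_N=0,\qquad
D_a=\Big\lceil\frac{R^{1-a}}{K\tau}\Big\rceil\quad(1\le a<N).$$

The network has one \emph{source} group and $M$ \emph{stages}, indexed modulo $M$. The source is infected only by itself, with unit infection rates. Its gains are chosen so that the state with all fractions equal to $1/(m+1)$ is an equilibrium. By \eqref{lin}, its Jacobian is a positive multiple of $-(pI+\1\1')$. Resting at this equilibrium, the source can supply any constant infection pressure to any other group.

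Each stage consists of three groups, whose fractions we name as follows.
$$\begin{array}{c|ccc}
 & \text{susceptible} & \text{virus } a\in[N] & \text{virus } m\\ \hline
\text{first group} & \eps\zeta & x^a & \eps u\\
\text{second group} & \eps\hat\zeta & \hat x^a & \eps v\\
\text{third group} & \eps\sigma & \eps g^a & w
\end{array}$$
These symbols replace their earlier meanings for the rest of the section. The dynamics of a stage are
\begin{equation}\label{stage}
\begin{aligned}
\dot x^a&=\zeta f^a-R^a(x^a)^q, & \dot u&=R^{-3}\zeta(1+u)-u^q,\\
\dot{\hat x}^a&=\hat\zeta f^a-R^a(\hat x^a)^q, & \dot v&=R^{-3}\hat\zeta(1+u)-\gamma v^q,\\
\dot g^a&=\Lambda\sigma-\Lambda(g^a)^q, & \dot w&=\sigma(1+R^{-K}v)-w^q,
\end{aligned}
\end{equation}
where $R^a$ is a power of $R$. The \emph{inputs} of stage $i$ are $f^a_i=\theta+g^a_{i-1-D_a}$. The first term on each right side, which we call the \emph{infection term}, is the susceptible fraction times a nonnegative combination of fractions of the same virus. So \eqref{stage} has the form \eqref{sys}, although the matrices are not yet irreducible.

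Write $y^a=R^a(x^a)^q$ and $\hat y^a=R^a(\hat x^a)^q$. The \emph{output} of a stage is
$$\phi=\theta+(1+R^{-K}v)^{-1/q}.$$
A stage is \emph{quiet} if all $y^a,\hat y^a\le8R$, $u\le R^3$, and $v\le R^{K-1}$. A quiet stage has $\phi\approx1$.

To launch the pulse, we will temporarily multiply some inputs by prescribed Lipschitz functions of time with values in $[\theta,1]$. The symbol $f^a$ then denotes the product. The next lemma eliminates the fast variables and makes the matrices irreducible.

\begin{lemma}\label{fast}
Given a large $R$ and such multipliers, one can choose $\Lambda$ and $\eps$, and add a small positive number to every $\beta^a_{ij}$, so that the following holds. There is a nonempty open set of initial states, with all stages quiet, whose solutions satisfy \eqref{stage} for all later times up to a factor $1+o(1)$ in each infection term. These solutions also satisfy
\begin{equation}\label{slaved}
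\sum_{a\in[N]}x^a\approx1,\qquad \zeta\approx\frac{\sum_ay^a}{\sum_af^a},\qquad \theta+g^a\approx\phi,
\end{equation}
and the first two relations hold with hats as well.
\end{lemma}

{\em Proof:}
First keep the source at equilibrium and the matrices unchanged. Let $\mathcal N$ be the subset of $\D$, which depends on time through the multipliers, on which every stage satisfies $u\le u_0$, $v\le v_0$, and
$$\Big|\frac{\zeta\sum f^a}{\sum y^a}-1\Big|\le\frac1R,\quad
\Big|\frac{\hat\zeta\sum f^a}{\sum\hat y^a}-1\Big|\le\frac1R,\quad
|\sigma(1+R^{-K}v)-1|\le\frac1R,\quad
|(g^a)^q(1+R^{-K}v)-1|\le\frac2R.$$
On $\mathcal N$ we have $\zeta,\hat\zeta\le4R^N/\theta^2$. Choose $u_0>1$ and then $v_0>1$ so large that $\dot u<0$ at $u=u_0$ and $\dot v<0$ at $v=v_0$. All variables, and the derivatives of $x^a,\hat x^a,u,v$, are then bounded on $\mathcal N$ independently of $\Lambda$ and $\eps$.

When the last constraint is active, $\dot g^a$ has the restoring sign and is at least a fixed positive multiple of $\Lambda$ in size. For large $\Lambda$, that constraint is therefore crossed strictly inward. Fix such a $\Lambda$. Since the fractions in each group sum to one, $\sum x^a$, $\sum\hat x^a$, and $w$ tend to $1$ uniformly on $\mathcal N$ as $\eps\to0$. For the same reason,
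$$\eps\dot\zeta=\sum y^a-\zeta\sum f^a-\eps\dot u,\qquad
\eps\dot\sigma=w^q-\sigma(1+R^{-K}v)-\eps\sum\dot g^a,$$
with an analogous equation for $\hat\zeta$. When one of the first three constraints is active, the corresponding derivative has the restoring sign and size of order $1/\eps$. The other quantities in that constraint have bounded derivatives. For small $\eps$, all constraints are thus crossed strictly inward.

Now let the source range over a small closed ball around its equilibrium, on whose boundary its vector field points strictly inward. Then add a small positive number to every $\beta^a_{ij}$. By compactness, all the strict inequalities persist. The pressures $f^a$, $1+u$, $1+R^{-K}v$, and $1$ in \eqref{stage} are bounded away from zero, so each infection term changes by a factor that can be kept within $1\pm1/R$.

Finally, take $u=v=1$, take $x^a,\hat x^a$ positive and very small for $a\ge2$, and let the four ratios above be close to $1$. A neighborhood of this state is the required open set.
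\qed

We next describe the shape of a pulse. Let $G(z)=\theta+(1+z^{-1/p})^{-1/q}$ for $z>0$, so that $\phi=G((R^K/v)^p)$. The function $G-\theta$ is increasing, concave, positive, and at most $z^{1/(pq)}$. Since $R^{-c/(pq)}=o(\theta)$, it follows that
\begin{equation}\label{G}
G\big((1+o(1))z+O(R^{-c})\big)\approx G(z)
\end{equation}
whenever both arguments are positive. Define
$$F(t)=1\quad(t\le0),\qquad F(t)=\min\{1,G(pR^{-c}t)\}\quad(t>0).$$
Then $F(t)=1$ for $t\ge T_*$. By \eqref{G}, $F(t)\approx\theta$ for bounded $t>0$, and $F(t_1)\approx F(t_2)$ if $t_1,t_2>0$ and $t_1-t_2$ is bounded.

A signal $f$ is an \emph{$\eta$-pulse at $T$} if $f\ge(1-\eta)\theta$ at all times and
$$|f(t)/F(t-T)-1|\le\eta\qquad\text{for }t\notin(T,T+W\tau).$$
The key fact is that a stage reproduces a pulse with a smaller error.

\begin{lemma}\label{relay}
Let $R$ be large, and consider a solution as in Lemma~\ref{fast}. Suppose that a stage is quiet at time $T_0$, and that from then on its inputs $f^a$ are $\eta$-pulses at times $T_a\ge T_0$ with
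\begin{equation}\label{timing}
R^{1-a}/4\le T_N-T_a\le4R^{1-a}\qquad(1\le a<N).
\end{equation}
Let $T^+$ be the first time after $T_N$ at which $1+u=R^{K-1}$. Then $K\tau/3<T^+-T_N<3K\tau$, the output is an $o(1)$-pulse at $T^+$, and the stage is quiet from $T_N+T_*$ on. If the hypothesis on the inputs holds only up to some time, the conclusions hold up to that time.
\end{lemma}

{\em Proof:}
All estimates below run forward in time, which gives the last assertion. Every estimate for $x^a,y^a,\zeta$ also holds with hats. We begin with two observations.

Let $Y=\max_ay^a$, and suppose that $f^j,\dots,f^N$ agree within a factor $1+3\eta$. We claim that
\begin{equation}\label{max}
Y\ge8R^j\ \Longrightarrow\ \dot Y\le-Y^2/N.
\end{equation}
Indeed, $\sum_{a\le j}y^a\le2R^j\le Y/4$, so any maximizing index $a$ exceeds $j$. By \eqref{slaved}, its infection term is at most
$$(1+4\eta)\frac{Y/4+(N-j)Y}{N-j+1}\le\Big(1+\frac1{4N}\Big)\Big(1-\frac3{4N}\Big)Y\le\Big(1-\frac1{2N}\Big)Y.$$
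Thus $\dot x^a\le-Y/(2N)$, and $\dot y^a=qY\dot x^a/x^a\le-Y^2/N$.

Next, suppose that all $y^a,\hat y^a\le8R$. Then $\zeta,\hat\zeta=O(R/\theta)=O(R^5)$, so
\begin{equation}\label{ubound}
u\ge R^3\ \Longrightarrow\ \dot u\le-u^2/2.
\end{equation}
If $u\le R^3$, the infection term of $v$ is $O(R^5)$. Since $\gamma R^{q(K-1)}=R^{K-c-q}$, \eqref{constants} gives
\begin{equation}\label{vbound}
u\le R^3,\ v\ge R^{K-1}\ \Longrightarrow\ \dot v\approx-\gamma v^q.
\end{equation}
By \eqref{max} with $j=1$, \eqref{ubound}, and \eqref{vbound}, a quiet stage stays quiet while all its inputs agree within a factor $1+3\eta$. In particular, it is quiet until $T_1$.

\emph{Step 1: the handover.}
By \eqref{timing}, $T_1<\dots<T_N$. On $[T_j,T_{j+1}]$, the inputs $f^{j+1},\dots,f^N$ lie in $[1-\eta,1+\eta]$. Induction with \eqref{max} gives $Y\le8R^{j+1}$ on this interval, and hence $\zeta=O(R^{j+1})$. The interval has length $O(R^{1-j})$, so
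$$\int_{T_1}^{T_N}\zeta\,dt=O(R^2).$$
It follows from \eqref{stage} that $1+u=O(R^3)$ and $v\le R^{K-1}+O(R^2)$ up to time $T_N$.

For $a<N$, we have $f^a\le2\theta$ on $[T_a+W\tau,T_N]$, an interval of length at least $R^{1-a}/5$. The integral of the infection term of $x^a$ over it is $O(\theta R^2)=o(1)$. Comparison with $\dot x=-R^ax^q$ gives
$$x^a(T_N)\le(pR/5)^{-1/p}+o(1)=o(1).$$
Therefore $x^N(T_N)\approx1$.

\emph{Step 2: the surge.}
Consider the interval $[T_N,T_N+4K\tau]$. Its length is $o(R^{-N})$ and $\dot x^N\ge-R^N$, so $\sum y^a\approx R^N$ throughout. By \eqref{slaved}, $R^{-3}\zeta\le3\mu/2$ on this interval, and $R^{-3}\zeta\ge3\mu/4$ after $T_N+W\tau$. If $1+u\le R^{K+5q}$, then $u^p\le R^N=o(\mu)$ by \eqref{constants}.

Consequently $\log_R(1+u)$ starts below $4$ and grows at rate at most $2/\tau$. After $T_N+W\tau$, it grows at rate at least $1/(2\tau)$ whenever it is at most $K+5q$. Hence
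$$W\tau\le K\tau/3<(K-5)\tau/2\le T^+-T_N\le(W+2K)\tau<3K\tau.$$
Between $T_N$ and $T^+$, the variable $v$ increases by at most $O(\mu\tau R^{K-1})=o(R^K)$. So $\phi\approx1$ up to time $T^+$.

By time $T^++2(5q+1)\tau=T^++(W-1)\tau$, we have $1+u\ge R^{K+5q}$, and this persists for a further time $\tau$. During that time the infection term of $v$ is at least $\mu R^{K+5q}/2$. On the other hand, $\gamma v^q\le R^{K+5q}$ as long as $v\le R^{K+5q}$. Since $\mu\tau=\log R$, the variable $v$ reaches $R^{K+5q}$ by time $T^++W\tau$.

\emph{Step 3: the recovery.}
After $T_N+W\tau$, all inputs agree within a factor $1+3\eta$, by \eqref{G} and \eqref{timing}. By \eqref{max}, all $y^a,\hat y^a\le8R$ from $T_N+1$ on. By \eqref{ubound}, $u\le R^3$ from $T_N+2$ on.

Put $z=(R^K/v)^p$. The inequality $\dot v\ge-\gamma v^q$ gives $\dot z\le pR^{-c}$. By Step 2, $z\le R^{-c}$ at some time in $[T^+,T^++W\tau]$. Hence $z=O(R^{-c})$ on $[T^++W\tau,T_N+2]$. Afterwards, \eqref{vbound} gives $\dot z\approx pR^{-c}$ until $z=R^p$, which happens before $T_N+T_*$. From $T^++W\tau$ until that moment,
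$$z=(1+o(1))\,pR^{-c}(t-T^+)+O(R^{-c}),$$
so $\phi=G(z)\approx F(t-T^+)$ by \eqref{G}. From that moment on the stage is quiet, and $\phi\approx1\approx F(t-T^+)$.
\qed

It remains to close the ring.

{\em Proof of Theorem \ref{wave}:}
Put $t_l=lK\tau$ for $-D_1\le l\le0$. Let $\pi$ be the continuous function that equals $F$ outside $(0,\tau)$ and is affine on $[0,\tau]$. For $1\le i\le D_a+1$, multiply the input $f^a_i$ by $\pi(t-t_{i-1-D_a})$. Apply Lemma~\ref{fast} with these multipliers, and start a solution in its open set at time $t_{-D_1}-1$.

For $l\ge1$, let $t_l$ be the first time after $t_{l-1}$ at which $1+u=R^{K-1}$ in stage $l$ modulo $M$. We claim that, for large $R$:
\begin{enumerate}
\item[(a)] $K\tau/3\le t_l-t_{l-1}\le3K\tau$ for every $l\ge1$;
\item[(b)] for each $i\in[M]$, the output of stage $i$ is a succession of $(\eta/2)$-pulses at $t_i,t_{i+M},t_{i+2M},\dots$.
\end{enumerate}
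Under (a), $t_{l+M}-t_l\ge2T_*$. So each profile $F(t-t_l)$ returns to $1$ well before the next one in the same stage begins, and (b) is unambiguous.

Suppose that (a) and (b) have not been violated before some time. To the $t_l$ not yet reached, assign provisional later values consistent with (a). By (b) and \eqref{slaved}, input $a$ of stage $i$ has so far been a succession of $\eta$-pulses at the times $t_{l-1-D_a}$, where $l=i,i+M,\dots$. The pulses with nonpositive index come from the multipliers. By (a) and the choice of $D_a$, the times $T_a=t_{l-1-D_a}$ satisfy \eqref{timing}.

Lemma~\ref{relay} therefore applies to every stage, lap after lap, since it returns the stage to the quiet state before the first input pulse of the next lap. It gives (a) with strict inequalities, and (b) with $o(1)$ in place of $\eta/2$, up to and including the time in question. By continuity, (a) and (b) hold slightly longer. So there is no first violation, and the claim follows.

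Each output thus alternates forever between values close to $1$ and values close to $\theta$, and the solution does not converge. From time $T_*$ on, all multipliers equal $1$, and the system is \eqref{sys} for a network satisfying Assumption~\ref{para}. The solution map up to time $T_*$ is a homeomorphism onto its image, and it carries our open set of initial states to the required open set.
\qed

\begin{remark}
Let $p_m$ be the least number such that, for every $p>p_m$, every network with $m$ viruses has a globally stable coexisting equilibrium. Theorems~\ref{two}--\ref{wave} give $p_2=1$ and
$$\max\big\{\sqrt2,\ (m/20)^{1/3}-1\big\}\le p_m\le2^{m+1}-3\qquad(m\ge3).$$
\end{remark}

\section{Conclusion}

We have studied competing viruses whose healing rates are given entirely by the feedback $\delta=kx^p$. The proportional controller has the smallest exponent that guarantees a unique coexisting equilibrium on all networks, and for two viruses it also guarantees global stability. With three or more viruses, the sharp exponent for local stability is $\sqrt2$. The exponent $p_m$ needed for global stability is finite for each $m$, but unbounded in $m$. We have not determined its order of growth, or whether $p_3=\sqrt2$. Both questions are left for future work.

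\end{document}
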